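\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{E$^4$}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Optimality for Batched Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ren, Jin and Xu (2024). It states that their \alg\ algorithm for linear bandits has regret $\tilde O(\sqrt{dT})$ with $O(\log\log T)$ batches, and that as $T\to\infty$ it attains the optimal regret constant with three batches. We keep the algorithm and its parameters. The proof follows one random variable, the largest standardized error of a gap estimate, and controls it by a scalar subgaussian tail bound and a union bound. Two deterministic lemmas do the rest. We need no sequential stopping theorem, no time-uniform concentration, and no convergence or uniqueness of the optimal allocation.
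\end{abstract}

\section{Introduction}

In a linear bandit, a learner makes $T$ choices among $K$ arms in $\RR^d$, whose mean rewards are an unknown linear function of the arm \citep{lattimore2020}. When feedback is slow or changing the policy is costly, the learner works in batches: it fixes a list of pulls and sees their rewards only when the list is finished \citep{perchet2016,gao2019}.

Two benchmarks for the regret $R_T$ are standard. In the worst case the target is $\sqrt{dT}$, up to logarithmic factors. On a fixed instance with $T\to\infty$, the target is $c^*\log T$, where $c^*$ is the value of an allocation program \citep{graves1997,lattimore2017}. \citet[Theorem 5.4]{ren2024} showed that their Explore-Estimate-Eliminate-Exploit (\alg) algorithm meets the first benchmark with $O(\log\log T)$ batches and the second with three.

Their analysis uses eight lemmas and rests on two substantial ingredients. One is the correctness of a sequential stopping rule under arbitrary adaptive sampling, imported from \citet{jedra2020}. The other is the convergence of the estimated allocation to an optimal one, which has infinite mass on the best arm. The second is obtained from continuity of the program, a delicate point because optimal allocations need not be unique \citep[Remark 4.4]{hao2020}. We show that the theorem needs neither ingredient.

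\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs. Lemma numbers in the middle column refer to arXiv:2406.04137.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{ren2024} & This paper\\
\midrule
Concentration & three lemmas, one time-uniform (C.1, C.3, C.4) & Lemma~\ref{lem:tail}\\
\midrule
Stopping is correct & sequential stopping theorem (C.2) & Lemma~\ref{lem:safe}\\
Elimination is correct & a separate good event, and C.8 & (deterministic)\\
\midrule
Batch 2 stops & convergence of the allocation (C.6), and C.7 & Lemma~\ref{lem:stop}\\
Batch 2 costs $c^*\log T$ & convergence of the allocation (C.6), and C.9 & (deterministic)\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Our contributions} are the following (see also Table~\ref{tab:compare}).
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We derive every assertion of the theorem from the size of one random variable $W$ with an exponential tail. If $W<\log T$, the best arm is never discarded, either by the stopping rule or by elimination. If $W<(\log T)^{1/4}$, the algorithm commits after two batches at asymptotically optimal cost.
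\item We handle the allocation by one comparison with an arbitrary finite feasible point of the lower-bound program. This inequality gives the constant $c^*$. It also shows that the cap on the pulls in batch 2 removes nothing, so that the stopping rule holds.
\item The proof gives explicit finite-time constants. It also shows that the stopping threshold can be replaced by $\log T$.
\end{itemize}
The only outside results used are the subgaussian tail bound and the Kiefer--Wolfowitz theorem, which underlies the definition of the algorithm.

\paragraph{Notation} Throughout, $T\ge16$ and
\[
\tau=\log T,\qquad \epsilon=1/\log\tau\le 1,\qquad B=3+\lceil\log_2\log_2T\rceil\le3\tau .
\]
For a positive semidefinite $H$, let $\|v\|^2_{H^{-1}}=\sup_u\{2\la u,v\ra-u^\top Hu\}$. This equals $v^\top H^\dagger v$ if $v$ is in the range of $H$, where $H^\dagger$ is the pseudoinverse, and is infinite otherwise. If $G\succeq\lambda H$ with $\lambda>0$, then $\|v\|^2_{G^{-1}}\le\|v\|^2_{H^{-1}}/\lambda$. As in \citet{ren2024}, $O(\cdot)$ hides a constant independent of $T$, and $\tilde O(\cdot)$ also hides logarithms.

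\section{Related Work}

Batch grids with $O(\log\log T)$ points come from \citet{perchet2016} and \citet{gao2019}. Elimination with optimal designs is analyzed by \citet{lattimore2020} and \citet{esfandiari2021}, and our treatment of the batches $\ell\ge3$ is their standard argument. \citet{yu2025} later gave a batched algorithm that is nearly minimax optimal for both small and large $K$. Like them, we estimate differences of arms directly. Their guarantee concerns worst-case regret only.

On the asymptotic side, \citet{lattimore2017} attained $c^*$ with a sequential algorithm that has a warm-up phase, an estimated allocation and a recovery phase. The idea of rescaling a true allocation so that it becomes feasible for the estimated gaps comes from their analysis, and we use it in Lemma~\ref{lem:stop}. Their proof also needs a time-uniform inequality for adaptive designs, obtained by peeling. \citet{dong2023} treat general decision problems with a single likelihood-ratio test at level $\log T$ on fresh data, and work with finite allocations. Both algorithms fall back on a sequential policy. For multi-armed bandits, \citet{jin2021} obtained asymptotic optimality with a constant expected number of batches.

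The closest work is \citet{ren2024}, and we know of no other proof of their theorem. The algorithm is theirs, including the fresh estimate in each batch and the margin $4\epsilon$ that makes the stopping rule hold. Our contribution is the shorter analysis.

\section{Preliminary}

The arm set $\cX\subset\RR^d$ has $K\ge2$ elements and spans $\RR^d$. Pulling $x$ returns $\la x,\theta^*\ra+\eta$, where $|\la x,\theta^*\ra|\le L$. The noise is $1$-subgaussian given the past, that is, $\EE[e^{\lambda\eta}\mid\text{past}]\le e^{\lambda^2/2}$ for all $\lambda\in\RR$. For coefficients $q_s$ fixed in advance with $\sigma^2=\sum_sq_s^2>0$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\PP\Big(\big|\textstyle\sum_sq_s\eta_s\big|\ge\sigma\sqrt{2u}\Big)\le2e^{-u}\qquad(u>0).
\end{equation}
The best arm $x^*$ is unique. We write $\Delta_x=\la x^*-x,\theta^*\ra\le2L$ and $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$. The \emph{cost} of a set of pulls is the sum of their gaps, and $R_T$ is the expected cost of all $T$ pulls.

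\paragraph{Asymptotic lower bound} For $a\in[0,\infty)^{\cX}$, let $H_a=\sum_xa_xxx^\top$ and $C(a)=\sum_xa_x\Delta_x$. Call $a$ \emph{admissible} if
\[
\|x-x^*\|^2_{H_a^{-1}}\le\Delta_x^2/2\qquad\text{for all }x\ne x^*.
\]
Large constant vectors are admissible. Let $c^*=\inf\{C(a):a\text{ admissible}\}$. Under Gaussian noise, no consistent policy improves on the rate $c^*\log T$ \citep{lattimore2017}. We do not use this fact.

\paragraph{Least squares estimators} Suppose batch $\ell$ has active set $\cA_\ell$ and data $(x_s,r_s)_{s\le b_\ell}$. From this batch alone, define
\[
H_\ell=\sum_sx_sx_s^\top,\quad
\hat\theta_\ell=H_\ell^\dagger\sum_sx_sr_s,\quad
\hat x_\ell\in\argmax_{x\in\cA_\ell}\la x,\hat\theta_\ell\ra,\quad
\hat\Delta_{\ell,x}=\la\hat x_\ell-x,\hat\theta_\ell\ra .
\]

\section{The Batched Linear Bandits Algorithm}

Algorithm~\ref{alg:e4} restates \alg, with rounding and degenerate cases made explicit. Ties and other free choices may be resolved by any measurable rule. The algorithm uses two allocations.

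\begin{definition}[Design]\label{def:design}
Let $\cA\subseteq\cX$ span a space of dimension $k\ge1$. For a distribution $\pi$ on $\cA$, put $g(\pi)=\max_{x\in\cA}\|x\|^2_{H_\pi^{-1}}$. The theorem of \citet{kiefer1960} states that $\min_\pi g(\pi)=k$. Take the minimizer, or any $\pi$ with $g(\pi)\le2k$, and set $f(x,\cA,M)=\lceil2\pi_xg(\pi)M/k\rceil$.
\end{definition}

The Gram matrix $H$ of any batch containing these pulls satisfies $H\succeq(2g(\pi)M/k)H_\pi$. All we need about the design is therefore\footnote{\citet{ren2024} write $d$ for the denominator $k$, and the two agree while $\cA$ spans $\RR^d$. If the ambient $d$ is kept afterwards, only the lower bound in \eqref{eq:design} changes, to $2M/d$. This adds at most $d$ batches, and the proof goes through with $B+d$ in place of $B$ and adjusted constants.}
\begin{equation}\label{eq:design}
2M\le\sum_{x\in\cA}f(x,\cA,M)\le4M+K,
\qquad
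\|x\|^2_{H^{-1}}\le\frac d{2M}\quad(x\in\cA).
\end{equation}

\begin{definition}[Estimated allocation]\label{def:w}
After batch 1, put $h_x=\hat\Delta_{1,x}-4\epsilon$ for $x\ne\hat x_1$. Let $w\in[0,\infty)^\cX$ be any minimizer of $\sum_{x\ne\hat x_1}w_xh_x$ subject to
\begin{equation}\label{eq:program}
\|x-\hat x_1\|^2_{H_w^{-1}}\le h_x^2/2\quad(x\ne\hat x_1),
\qquad w_{\hat x_1}\le\tau^\gamma/\alpha .
\end{equation}
If all $h_x>0$ and \eqref{eq:program} is feasible, a minimizer exists because the sublevel sets are compact. Otherwise $w\ge0$ may be arbitrary.
\end{definition}

The stopping rule, tested once after batch 2, is
\begin{equation}\label{eq:stop}
Z\ge\beta\quad\text{and}\quad H_2\succeq cI_d,
\end{equation}
where $c=\max_x\|x\|_2^2$ and
\[
Z=\min_{x\ne\hat x_2}\frac{\hat\Delta_{2,x}^2}{2\|x-\hat x_2\|^2_{H_2^{-1}}},
\qquad
\beta=(1+\epsilon)\Big(\tau+\frac d2\log(b_2\log\tau)\Big)\ge\tau .
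\]

\begin{algorithm}[ht]
\caption{\alg\ \citep{ren2024}}\label{alg:e4}
Set $\cA_1=\cA_2=\cX$. For $\ell=1,2,\dots$, run batch $\ell$ as follows. Halt as soon as $T$ pulls have been made.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Exploitation:} If $|\cA_\ell|=1$, pull that arm in all remaining rounds.
\item \emph{Exploration:} Otherwise pull each $x\in\cA_\ell$ exactly $f(x,\cA_\ell,T_\ell)$ times. If $\ell=2$, pull each $x$ a further $n_x=\lceil\min\{\alpha\tau w_x,\tau^{1+\gamma}\}\rceil$ times.
\item \emph{Estimation:} Compute $\hat\theta_\ell$. If $\ell=1$, compute $w$ by Definition~\ref{def:w}.
\item \emph{Elimination:} If $\ell=2$, set $\cA_3=\{\hat x_2\}$ if \eqref{eq:stop} holds and $\cA_3=\cX$ if not. If $\ell\ge3$, set $\cA_{\ell+1}=\{x\in\cA_\ell:\hat\Delta_{\ell,x}\le2\varepsilon_\ell\}$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Analysis}

The following is Theorem 5.4 of \citet{ren2024}, with explicit constants. Let $J_T$ be the number of batches used.

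\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:e4} with $\gamma\in(0,1)$, $\alpha=(1+\epsilon)(1+d(\log\tau)/\tau)$, $\delta=1/(KT^2)$, $\varepsilon_\ell=\sqrt{d\log(1/\delta)/T_\ell}$, and
\[
T_1=T_2=\tau^{1/2},\qquad T_3=\tau^{1+\gamma},\qquad T_\ell=T^{1-2^{3-\ell}}\quad(\ell\ge4).
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $T\ge16$, we always have $J_T\le B=O(\log\log T)$, and
\begin{equation}\label{eq:finite}
R_T\le16B\sqrt{dT\log(KT^2)}+8L\sqrt T+40LK(\log T)^{1+\gamma}.
\end{equation}
In particular, $R_T=O\big(\log\log T\cdot\sqrt{dT\log(KT)}\big)$.
\item On every fixed instance,
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le c^*,\qquad\lim_{T\to\infty}\EE[J_T]=3,
\]
and $\PP(J_T=3)\ge1-2KBe^{-(\log T)^{1/4}}\ge1-2/(\log T)^2$ for all large $T$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendices~\ref{app:main} and~\ref{app:lemmas}.

\begin{remark}
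About $\alpha$ and $\beta$, the proof uses only that $\alpha\to1$, that $\beta\ge\tau$, and that $\beta\le\alpha\tau$ for large $T$. So the theorem also holds with $\alpha=1$ and with \eqref{eq:stop} replaced by the single test $Z\ge\log T$.
\end{remark}

\begin{remark}
The last two terms of \eqref{eq:finite} also occur in the original proof, written as $O(\sqrt T)$ and $O((\log T)^{1+\gamma})$. They matter only if the other parameters grow with $T$. Appendix~\ref{app:lower}, which the proof does not use, shows that \alg\ can really incur the last term. It also shows that the factor $K$ there improves to $O(d^2)$ when sparse solutions are chosen.
\end{remark}

\section{Conclusion and Future Work}

Every estimate in \alg\ comes from a design fixed before its batch begins, and the stopping rule is tested only once. Scalar concentration is therefore enough. The regret of batch 2 is governed by the cost of the estimated allocation, so an upper bound on that cost replaces convergence of the allocation. We have not revisited the batch lower bound or the second exploration schedule of \citet{ren2024}. Part (ii) takes effect only when $1/\log\log T$ is small compared with $\Delta_{\min}$, and it would be useful to have a three-batch guarantee at moderate horizons.

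\appendix

\section{Proof of the Main Theorem}\label{app:main}

Consider the pairs $(\ell,x)$ such that batch $\ell$ is an exploration batch that is not cut short by the horizon, $x\ne x^*$, and both $x$ and $x^*$ lie in $\cA_\ell$. Over these pairs define
\[
\xi_{\ell,x}=\la x-x^*,\hat\theta_\ell-\theta^*\ra,
\qquad
W=\max_{(\ell,x)}\frac{\xi_{\ell,x}^2}{2\|x-x^*\|^2_{H_\ell^{-1}}},
\]
with $W=0$ if there is no such pair. By \eqref{eq:design} and the triangle inequality, $\|x-x^*\|^2_{H_\ell^{-1}}\le2d/T_\ell$. Hence every pair satisfies
\begin{equation}\label{eq:error}
\la x^*-x,\hat\theta_\ell\ra=\Delta_x-\xi_{\ell,x},
\qquad|\xi_{\ell,x}|\le2\sqrt{dW/T_\ell}.
\end{equation}
Also by \eqref{eq:design}, the number of exploration pulls in batches 1 to 3 is at most
\[
4(2\sqrt\tau+\tau^{1+\gamma})+3K+K(\tau^{1+\gamma}+1)\le N:=11K\tau^{1+\gamma}.
\]
We use three lemmas, proved in Appendix~\ref{app:lemmas}. Only the first involves probability.

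\begin{lemma}\label{lem:tail}
$\PP(W\ge u)\le2KBe^{-u}$ for all $u>0$.
\end{lemma}

\begin{lemma}\label{lem:safe}
If $W<\tau$, then $x^*$ is never eliminated, and $\Delta_x\le4\varepsilon_\ell$ for all $x\in\cA_{\ell+1}$ and $\ell\ge3$.
\end{lemma}

\begin{lemma}\label{lem:stop}
Fix the instance and an admissible $a$, and let $\rho=1-6\epsilon/\Delta_{\min}$. For all $T$ beyond a deterministic threshold, $W<\tau^{1/4}$ implies that $C(w)\le\rho^{-3}C(a)$ and that batch 3 exploits $x^*$.
\end{lemma}

\subsection{The Finite-time Setting}\label{app:finite}

\textbf{Batch complexity:} Since $2^{B-3}\ge\log_2T$, we have $T_B\ge T/2$. If batch $B$ is reached, it either exploits or, by \eqref{eq:design}, schedules at least $T$ pulls. So $J_T\le B$.

\medskip\noindent
\textbf{Minimax optimality:} Suppose $W<\tau$. By Lemma~\ref{lem:safe}, exploitation costs nothing. Exploration in batches 1 to 4 costs at most $2L(N+4\sqrt T+K)$. An exploration batch $\ell\ge5$ has at most $4T_\ell+K$ pulls, each with gap at most $\min\{4\varepsilon_{\ell-1},2L\}$. Since $T_\ell=\sqrt{T\,T_{\ell-1}}$, it costs at most
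\[
16T_\ell\varepsilon_{\ell-1}+2LK=16\sqrt{dT\log(KT^2)}+2LK .
\]
By Lemma~\ref{lem:tail}, the event $W\ge\tau$ contributes at most $2LT\cdot2KB/T$ to $R_T$. Altogether,
\[
R_T\le16B\sqrt{dT\log(KT^2)}+8L\sqrt T+2LN+6LKB .
\]
As $B\le3\tau$, this gives \eqref{eq:finite}.

\subsection{The Asymptotic Setting}

Fix the instance and an admissible $a$, and let $T$ be large.

\medskip\noindent
\textbf{Batch complexity:} By Lemmas~\ref{lem:tail} and~\ref{lem:stop}, $\PP(J_T\ne3)\le2KBe^{-\tau^{1/4}}=o(\tau^{-2})$. Therefore $|\EE[J_T]-3|\le B\,\PP(J_T\ne3)\to0$.

\medskip\noindent
\textbf{Asymptotic optimality:} We bound the total cost in three ranges of $W$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item If $W<\tau^{1/4}$, only batches 1 and 2 cost anything, by Lemma~\ref{lem:stop}. The two designs and the rounding of $n_x$ account for at most $8\sqrt\tau+3K$ pulls. The rest costs at most $\alpha\tau C(w)\le\alpha\tau\rho^{-3}C(a)$.
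\item If $\tau^{1/4}\le W<\tau$, only $x^*$ is pulled after batch 3. This follows from Lemma~\ref{lem:safe}, because $4\varepsilon_3=O(\tau^{-\gamma/2})$ is eventually below $\Delta_{\min}$. The cost is at most $2LN$.
\item If $W\ge\tau$, the cost is at most $2LT$.
\end{itemize}
Applying Lemma~\ref{lem:tail} to the last two ranges gives
\[
R_T\le\alpha\rho^{-3}C(a)\,\tau+2L(8\sqrt\tau+3K)+4LKB\big(Ne^{-\tau^{1/4}}+1\big)=C(a)\,\tau+o(\tau),
\]
since $\alpha,\rho\to1$ and $B=O(\log\tau)$. Thus $\limsup R_T/\log T\le C(a)$. Taking the infimum over $a$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:tail}}

Fix $\ell$ and $x$, and condition on the history before batch $\ell$. This determines the arms $x_s$ of the batch, and whether $(\ell,x)$ enters the maximum defining $W$. If it does, then $v=x-x^*$ is in the range of $H_\ell$ by \eqref{eq:design}, so
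\[
\xi_{\ell,x}=\sum_s(v^\top H_\ell^\dagger x_s)\,\eta_s,
\qquad
\sum_s(v^\top H_\ell^\dagger x_s)^2=\|v\|^2_{H_\ell^{-1}}.
\]
By \eqref{eq:chernoff}, this pair's term is at least $u$ with probability at most $2e^{-u}$. The deterministic batch count in Appendix~\ref{app:finite} leaves at most $KB$ pairs, and a union bound finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:safe}}

Suppose that $y=\hat x_2$ differs from $x^*$. By \eqref{eq:error}, $0\le\hat\Delta_{2,x^*}=\xi_{2,y}-\Delta_y\le\xi_{2,y}$. Taking the term $x=x^*$ in the minimum defining $Z$ gives
\[
Z\le W<\tau\le\beta .
\]
So the stopping rule cannot select a suboptimal arm, and $x^*\in\cA_3$.

Now let $\ell\ge3$ be a completed exploration batch with $x^*\in\cA_\ell$. Since $W<\tau\le\log(1/\delta)$, \eqref{eq:error} gives
\[
\la x^*-x,\hat\theta_\ell\ra\ge\Delta_x-2\varepsilon_\ell\qquad(x\in\cA_\ell).
\]
With $x=\hat x_\ell$ this shows $\hat\Delta_{\ell,x^*}\le2\varepsilon_\ell$, so $x^*\in\cA_{\ell+1}$. For $x\in\cA_{\ell+1}$ the left side is at most $\hat\Delta_{\ell,x}\le2\varepsilon_\ell$, so $\Delta_x\le4\varepsilon_\ell$. The lemma follows by induction.\qed

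\subsection{Proof of Lemma~\ref{lem:stop}}

Since $0<\gamma<1$ and $\alpha,\rho\to1$, all large $T$ satisfy
\begin{equation}\label{eq:large}
\rho>0,\quad\sqrt d\,\tau^{-1/8}\le\epsilon,\quad N\log\tau\le\tau^2<T,\quad
\frac{\tau^\gamma}\alpha\ge\max\Big\{\frac{a_{x^*}}{\rho^2},\frac{C(a)}{\rho^3\Delta_{\min}}\Big\}.
\end{equation}
In particular, batches 1 and 2 end before round $T$. Assume $W<\tau^{1/4}$. By \eqref{eq:error}, $|\xi_{\ell,x}|\le2\epsilon<\Delta_{\min}$ for $\ell=1,2$. Hence $\hat x_1=\hat x_2=x^*$, and for every $x\ne x^*$,
\begin{equation}\label{eq:sandwich}
0<\rho\Delta_x\le\Delta_x-6\epsilon\le h_x\le\Delta_x-2\epsilon\le\hat\Delta_{2,x}.
\end{equation}

\emph{Cost of $w$.} The vector $a/\rho^2$ satisfies \eqref{eq:program}. Indeed,
\[
\|x-x^*\|^2_{H_{a/\rho^2}^{-1}}\le\rho^2\Delta_x^2/2\le h_x^2/2,
\]
and its $x^*$ coordinate is at most $\tau^\gamma/\alpha$ by \eqref{eq:large}. So $w$ is a minimizer, and \eqref{eq:sandwich} gives
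\[
\rho\,C(w)\le\sum_{x\ne x^*}w_xh_x\le\rho^{-2}\sum_{x\ne x^*}a_xh_x\le\rho^{-2}C(a).
\]

\emph{Stopping.} For $x\ne x^*$, this bound and \eqref{eq:large} give $w_x\le C(w)/\Delta_{\min}\le\tau^\gamma/\alpha$. For $x^*$ the same bound is a constraint in \eqref{eq:program}. Thus $n_x\ge\alpha\tau w_x$ for every arm, and $H_2\succeq\alpha\tau H_w$. By \eqref{eq:sandwich} and \eqref{eq:program},
\[
Z\ge\alpha\tau\min_{x\ne x^*}\frac{h_x^2}{2\|x-x^*\|^2_{H_w^{-1}}}\ge\alpha\tau=(1+\epsilon)(\tau+d\log\tau)\ge\beta,
\]
where the last step uses $b_2\log\tau\le N\log\tau\le\tau^2$.

Finally, let $\lambda>0$ be the least eigenvalue of $\sum_{x\in\cX}xx^\top$. By \eqref{eq:design}, $H_2$ is invertible and
\[
\lambda\operatorname{tr}(H_2^{-1})\le\sum_{x\in\cX}\|x\|^2_{H_2^{-1}}\le\frac{Kd}{2\sqrt\tau}.
\]
So $H_2\succeq cI_d$ once $2\lambda\sqrt\tau\ge cKd$. Then \eqref{eq:stop} holds and $\cA_3=\{x^*\}$.\qed

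\section{Additional Remarks on the Lower-order Term}\label{app:lower}

This appendix concerns the last term of \eqref{eq:finite} when $K$ or $d$ grows with $T$. It is not part of the proof of Theorem~\ref{thm:main}.

\paragraph{The term cannot be dropped} Let $T$ be large and $d=\lfloor T/(22\tau^{1+\gamma})\rfloor$. Take $\cX=\{0,e_1,\dots,e_d\}$, $\theta^*=(-1,\dots,-1)$, $L=1$ and zero noise. Then $N\le T$, so batch 2 is completed. The constraints \eqref{eq:program} are feasible and force $w_{e_i}\ge2$. Since $\alpha\tau\ge d\ge\tau^{1+\gamma}$, each $e_i$ is pulled at least $\tau^{1+\gamma}$ times. Hence $R_T\ge K\tau^{1+\gamma}/2=\Omega(T)$, whereas $B\sqrt{dT\log(KT^2)}=o(T)$. So no analysis of \alg\ can remove this term with constants uniform in $d$ and $K$.

\paragraph{Large arm sets} Suppose that $w$ and every design are supported on at most $m$ arms, where $m\ge2$. Then \eqref{eq:finite} holds with last term $40Lm\tau^{1+\gamma}$. One can always arrange $m=d(d+1)/2+2$. To do so, apply Carath\'eodory's theorem to $H_\pi$ and to $\sum_{x\ne\hat x_1}w_x(xx^\top,h_x)$, and take $w=0$ in the degenerate case.

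To prove the claim, note that $m$ replaces $K$ in all batch lengths. The proof of Lemma~\ref{lem:safe} needs only that the terms of $W$ are below $\beta$ for $\ell=2$ and below $\log(1/\delta)$ for $\ell\ge3$. The second condition fails with probability at most $2KB\delta\le1/T$.

By Cauchy--Schwarz, the first condition holds if $\|z\|_2^2<2\beta$, where $z=H_2^{1/2}(\hat\theta_2-\theta^*)$. Given batch 1, we have $\EE e^{\la y,z\ra}\le e^{\|y\|_2^2/2}$ for every $y$. Averaging over $y\sim\mathcal N(0,I_d/(1+\epsilon))$, as in \citet{hsu2012}, yields $\EE e^{\|z\|_2^2/(2+2\epsilon)}\le(1+\log\tau)^{d/2}$. Since $b_2\ge2$, Markov's inequality gives
\[
\PP\big(\|z\|_2^2\ge2\beta\big)\le\frac1T\Big(\frac{1+\log\tau}{b_2\log\tau}\Big)^{d/2}\le\frac1T .
\]
The two failure events thus contribute at most $4L$ to the regret, and the rest of Appendix~\ref{app:finite} is unchanged.

\end{document}
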